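\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\J}{\mathcal{J}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\CJ}{C^{\mathrm J}}
\newcommand{\tO}{\widetilde O}
\newcommand{\hU}{\widehat U}
\newcommand{\hD}{\widehat D}
\DeclareMathOperator{\loss}{loss}

\title{Two-Machine Flow Shop with a Fixed Non-Availability Interval:
Exact Optimization with Subquadratic Dependence on the Processing Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study makespan minimization in a two-machine permutation flow shop with
integer data, non-resumable operations, and one fixed non-availability interval
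on the second machine. Let $n$ be the number of jobs, $A$ and $B$ the machine
loads, and $P=A+B$. Lu, Yuan, Liu, and Han solved the problem in $O(nABP^2)$
time. They also excluded an FPTAS, unless $\mathrm P=\mathrm{NP}$, by making two
load constraints tight at once. We ask whether these two constraints force an
exact algorithm to be quadratic in $P$. First, we show that they do not: an
optimal schedule can be found deterministically in $\tO(n^4B^{3/2})$ time.
Second, we count the optimal partitions of the jobs around the interval in
$\tO(n^4BP)$ time. Third, under the Strong Exponential Time Hypothesis, we rule
out time $n^{O(1)}P^{2-\varepsilon}$ for counting and
$n^{O(1)}P^{1-\varepsilon}$ for optimization, for every $\varepsilon>0$. Under
this hypothesis, the best exponent of $P$ is therefore exactly $2$ for counting
and lies between $1$ and $3/2$ for optimization.
\end{abstract}

\section{Introduction}

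A planned machine stop divides a production schedule into the work done before
the stop and the work done after it. Choosing this division is a packing
problem, and it makes many otherwise easy scheduling problems weakly NP-hard.
Such problems are usually solved by dynamic programming over machine loads.
Their cost is then governed by the power of the total processing time that
appears in the running time.

In the two-machine flow shop, job $i$ spends $a_i$ time units on machine $M_1$
and afterwards $b_i$ time units on machine $M_2$. Without a stop, Johnson's
rule minimizes the makespan~\cite{Johnson}. We consider the problem
\[
 F2\mid \mathrm{nr\mbox{-}a}(M_2)\mid C_{\max},
\]
in which $M_2$ cannot be used during $[s,t]$ and an operation cut off by the
interval has to be repeated in full. In the resumable variant, that operation
simply continues at time $t$. Throughout, the processing times are positive
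integers, $0\le s<t$ are integers, and schedules are permutation schedules. We
write $A=\sum_i a_i$, $B=\sum_i b_i$, and $P=A+B$.

Lee proved NP-hardness and gave pseudopolynomial dynamic programs for
two-machine flow shops with an availability constraint~\cite{Lee97,Lee99}. Much
of the later work concerns approximation. Ng and Kovalyov obtained a fully
polynomial-time approximation scheme (FPTAS) for the resumable
model~\cite{NK}, and Kubzin, Potts, and Strusevich obtained a polynomial-time
approximation scheme for the semi-resumable model~\cite{KPS}.

The closest work is that of Lu, Yuan, Liu, and Han~\cite{LYLH}. Besides a
$10/7$-approximation, they gave an exact algorithm with running time
$O(nABP^2)$ and proved that there is no FPTAS unless
$\mathrm P=\mathrm{NP}$. Their reduction uses two anchor jobs to impose
simultaneous tight bounds on the $a$-load and the $b$-load placed before the
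interval. The problem thus behaves like a two-dimensional knapsack problem with
respect to approximation.

Lu et al.\ suggest that their four-dimensional table could be made smaller. We
ask whether their hardness construction sets a limit to this: \emph{do the two
tight constraints force every exact algorithm to be quadratic in $P$?} There is
a reason to expect so. Under the Strong Exponential Time Hypothesis (SETH), the
linear dependence on the target is essentially optimal for \textsc{Subset
Sum}~\cite{ABHS}. Splitting each number into two digits, as in the integer
programming lower bounds of Jansen and Rohwedder~\cite{JR}, turns this into a
quadratic bound for two equations. We show that the quadratic bound carries
over to counting optimal solutions, but fails for finding one.

Running times refer to a word RAM in which each input number occupies $O(1)$
words. The notation $\tO$ hides polylogarithmic factors, which for the
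scheduling problem are powers of $\log P$. All our algorithms are deterministic.

\medskip\noindent\textbf{Our contributions.}
\begin{enumerate}[leftmargin=2.8em,label=\textbf{(C\arabic*)}]
\item An optimal schedule can be found in $\tO(n^4B^{3/2})$ time. The same
bound holds in the resumable model. If the interval is on $M_1$, both models
are solvable in $\tO(n^4A^{3/2})$ time.

\item For $F2\mid \mathrm{nr\mbox{-}a}(M_2)\mid C_{\max}$, the optimal
partitions into jobs before and after the interval can be counted in
$\tO(n^4BP)$ time.

\item Assume SETH and fix $\varepsilon>0$. For the same problem, these
partitions cannot be counted in time $n^{O(1)}P^{2-\varepsilon}$, and the
optimal makespan cannot be computed in time $n^{O(1)}P^{1-\varepsilon}$. Both
bounds hold already for $t-s=1$.
\end{enumerate}

Result (C1) lowers the exponent of $P$ in~\cite{LYLH} from $4$ to $3/2$, at the
price of a higher power of $n$. We know of no earlier bound with an exponent
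below $2$. For instances with small processing times we also record a simple
$O(nAB\log P)$ algorithm.

The proof of (C1) reduces the problem to finding a path of prescribed weight
that starts at its lowest point and ends at its highest point. Such ascending
paths, and their descending counterparts, are central to the electric car
routing algorithm of Dorfman, Kaplan, Tarjan, Thorup, and Zwick~\cite{DKTTZ}.
Replacing a subpath of an ascending path by a better one, and letting a bounded
battery discard charge, are also ideas found there. Their problem has no weight
constraint, and recording the weight in the vertices would make their algorithm
more than cubic in $B$. Our main new step is to split a path at a chosen
threshold so that its pieces can be found in short lists. We also use the
square-root technique for $(\max,\min)$-convolution due to
Kosaraju~\cite{Kosaraju}. Result (C2) adapts the divide-and-conquer method of
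fast Toeplitz solvers~\cite{AG}, and (C3) uses the anchors of~\cite{LYLH}.

\medskip\noindent\textbf{Organization.}
Section~\ref{sec:prelim} translates schedules into paths.
Sections~\ref{sec:opt}, \ref{sec:count}, and~\ref{sec:lower} prove (C1), (C2),
and (C3), respectively. Sections~\ref{sec:disc} and~\ref{sec:concl} discuss the
results and the remaining gap.

\section{Preliminaries and reduction to ascending paths}
\label{sec:prelim}

Number the jobs $\J=\{1,\dots,n\}$ in a Johnson order: first those with
$a_i\le b_i$ by nondecreasing $a_i$, then the others by nonincreasing $b_i$. Put
$d_i=b_i-a_i$. For $S\subseteq\J$, the sums over $S$ are written $a(S)$, $b(S)$,
and $d(S)$, and $S_{<i}=\{j\in S:j<i\}$, with similar notation for the other
inequalities. The least makespan of $S$ without the interval is
\[
 \CJ(S)=\max_{i\in S}\Psi_i(S),
 \qquad
 \Psi_i(S)=a(S_{\le i})+b(S_{\ge i}),
\]
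with $\CJ(\varnothing)=0$. A partition $(X,Y)$ of $\J$ is \emph{feasible} if
$\CJ(X)\le s$. Its \emph{canonical schedule} processes $X$ and then $Y$, each
in Johnson order, and starts the second operations of $Y$ no earlier than $t$.

\begin{lemma}[{\cite[Lemmas 2.1 and 2.2]{LYLH}}]
\label{lem:canonical}
Some optimal schedule is the canonical schedule of a feasible partition. The
makespan of a feasible partition is $\CJ(X)$ if $Y=\varnothing$, and
$\max\{t+b(Y),\,a(X)+\CJ(Y)\}$ otherwise.
\end{lemma}

An \emph{optimal partition} is a feasible partition of makespan $\OPT$. If
$\CJ(\J)\le s$, then $(\J,\varnothing)$ is the only one. We therefore assume
$\CJ(\J)>s$. Then $s<P$, every feasible partition has $Y\ne\varnothing$, and
$t<\OPT\le t+P$. Fix an integer $T\in[t,t+P]$ and set
\[
 \ell_i=a_i+B-s,
 \qquad
 r_i=\Psi_i(\J)-\min\{T,P\}.
\]
The numbers $\ell_i$, $r_i$, and $d(S)$ all lie in $[-P,P]$.

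\begin{lemma}
\label{lem:constraints}
A partition $(X,Y)$ is feasible and has makespan at most $T$ if and only if
\begin{align}
 b(Y)&\le T-t, \label{eq:load}\\
 b(Y)+d(X_{<i})&\ge\ell_i \qquad\text{for all } i\in X, \label{eq:prefix}\\
 d(X_{>i})&\ge r_i \qquad\text{for all } i\in Y. \label{eq:suffix}
\end{align}
\end{lemma}

\begin{proof}
For $i\in X$ we have $\Psi_i(X)=a_i+B-b(Y)-d(X_{<i})$, so \eqref{eq:prefix}
expresses feasibility. For $i\in Y$ we have
$a(X)+\Psi_i(Y)=\Psi_i(\J)-d(X_{>i})$. The left side never exceeds $P$, so it is
at most $T$ exactly when \eqref{eq:suffix} holds for $i$. Now apply
Lemma~\ref{lem:canonical}.
\end{proof}

\begin{remark}
\label{rem:simple}
The lemma already gives an $O(nAB\log P)$ algorithm. Assign the jobs in the
order $n,\dots,1$. For each pair $(\alpha,\beta)=(a(X_{>i}),b(X_{>i}))$, keep
the least attainable $C=\CJ(X_{>i})$. Putting $i$ into $X$ changes $C$ to
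$a_i+\max\{C,b_i+\beta\}$, which is monotone in $C$. Putting $i$ into $Y$ is
allowed if $\beta-\alpha\ge r_i$. A final state is accepted if $C\le s$ and
$B-\beta\le T-t$. Binary search on $T$ finds the optimum.
\end{remark}

A \emph{network} is a directed acyclic multigraph in which each arc $e$ has an
integer \emph{weight} $w_e\ge0$ and an integer \emph{gain} $g_e$. The weight
$w(\pi)$ and gain $g(\pi)$ of a path $\pi$ are the sums over its arcs. A path
from $u$ to $v$ of weight $x$ has \emph{type} $(u,v,x)$. The \emph{heights}
$0=h_0,h_1,\dots,h_k$ of a path with $k$ arcs are the gains of its prefixes. The
path is an \emph{ascent} if $0\le h_l\le h_k$ for all $l$, and a \emph{descent}
if $h_k\le h_l\le0$ for all $l$. In both cases its \emph{size} is $|h_k|$. An
empty path is of both kinds. Note that a path is an ascent exactly when all its
prefixes and suffixes have nonnegative gain.

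We need a \emph{selector} for an integer $m\ge0$. This is a network with
$g_e=w_e$ on every arc that has exactly one source--sink path of each weight
$0,\dots,m$, and no others. For $m=0$, take one vertex. For odd $m$, take two
parallel arcs of weights $0$ and $1$, followed by the selector for $(m-1)/2$
with all labels doubled. For even $m>0$, add a source--sink arc of weight $m$
to the selector for $m-1$. The size is $O(\log(m+2))$.

Let $G_T$ be the series composition of the following parts, where arcs are
labeled (weight, gain):
\begin{enumerate}[label=(\roman*)]
\item an arc $(0,P)$;
\item the selector for $\min\{B,T-t\}$;
\item for $i=1,\dots,n$, two parallel routes of two arcs each:
\[
 \text{$X$-route: } (b_i,\,-P-\ell_i),\ (0,\,P+\ell_i+d_i);
 \qquad
 \text{$Y$-route: } (0,\,P+r_i),\ (0,\,-P-r_i);
\]
\item an arc $(0,P)$.
\end{enumerate}

\begin{lemma}
\label{lem:network}
The feasible partitions of makespan at most $T$ are in bijection with the
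source--sink ascents of weight $B$ in $G_T$. The network has $O(n+\log B)$
vertices and arcs, and each of its paths has gain in $[-7P,7P]$.
\end{lemma}

\begin{proof}
A source--sink path consists of a selector value $\sigma$ and a partition
$(X,Y)$. Its weight $\sigma+b(X)$ equals $B$ exactly when $\sigma=b(Y)$. Hence
the paths of weight $B$ correspond bijectively to the partitions satisfying
\eqref{eq:load}. The gains before and after the inner vertices are as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Vertex & Prefix gain & Suffix gain\\
\midrule
in the selector & between $P$ and $P+\sigma$ & at least $P+d(X)$\\
after the route of $i$ & $P+\sigma+d(X_{\le i})$ & $P+d(X_{>i})$\\
inside the $X$-route of $i$ & $\sigma+d(X_{<i})-\ell_i$ & $2P+\ell_i+d(X_{\ge i})$\\
inside the $Y$-route of $i$ & $2P+\sigma+r_i+d(X_{<i})$ & $d(X_{>i})-r_i$\\
\bottomrule
\end{tabular}
\end{center}
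The total gain $2P+\sigma+d(X)$ is positive. Only two entries of the table can
be negative, and for $\sigma=b(Y)$ their nonnegativity is \eqref{eq:prefix} and
\eqref{eq:suffix}. Finally, every path extends to a source--sink path, and all
heights of such a path lie in $[-2P,5P]$.
\end{proof}

\section{A subquadratic exact algorithm}
\label{sec:opt}

In this section and the next, we consider any network with at most $N$ vertices
and at most $N$ arcs. Its vertices are numbered consecutively in topological
order, and all path gains lie in $[-\Gamma,\Gamma]$ for a given integer
$\Gamma\ge1$. Only paths of weight at most a given $W\ge1$ are considered.

Let $\loss(\pi)$ be the least $c\ge0$ such that every prefix and every suffix
of $\pi$ has gain at least $-c$. Ascents are the paths of loss zero, and the
loss of a descent is its size. Define
\begin{align*}
 U(u,v,x)&=\max\{g(\pi):\pi\text{ is an ascent of type }(u,v,x)\},\\
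 D(u,v,x)&=\min\{\loss(\pi):\pi\text{ is any path of type }(u,v,x)\}.
\end{align*}
An optimum over an empty set is undefined. Our goal is to compute $U$.

\subsection{The algorithm}

For an integer $\tau\ge0$, a \emph{$\tau$-run} on a path with arc gains
$g_1,\dots,g_k$ is a sequence of \emph{levels}
$z_0,\dots,z_k\in\{0,\dots,\tau\}$ with $z_l\le z_{l-1}+g_l$. It models a
battery of capacity $\tau$ that may discard charge. Every $\tau$-run satisfies
\begin{equation}
 h_j-h_i\ \ge\ z_j-z_i\ \ge\ -\tau \qquad (i\le j).
 \label{eq:run}
\end{equation}
One capacity can be tested in $O(NW)$ time, but there are $\Gamma+1$ capacities.
The algorithm tests only $O(N\sqrt W)$ of them for each pair of vertices. It
recovers the values in between from the results for shorter paths.

The algorithm fills two partial tables $\hU$ and $\hD$ with values in
$\{0,\dots,\Gamma\}$. Initially only $\hU(u,u,0)=\hD(u,u,0)=0$ are defined. The
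pairs $u<v$ are processed by increasing $v-u$, each in two modes. In the
\emph{up mode} we write $(K,\bar K)=(\hU,\hD)$, and in the \emph{down mode}
$(K,\bar K)=(\hD,\hU)$. The following steps compute $K(u,v,x)$ for all
$x\in\{0,\dots,W\}$.

\medskip\noindent\emph{Step 1: cells.}
The \emph{outer entries} are the defined entries $K(u,p,\cdot)$ and
$K(p,v,\cdot)$ with $u<p<v$. Sort them by value and mark every
$\lceil\sqrt W\rceil$-th one. The \emph{thresholds} are $0$, $1$, $\Gamma+1$,
and the numbers $\theta$ and $\theta+1$ for each marked value $\theta$.
Consecutive thresholds $\tau<\tau'$ define a \emph{cell} $[\tau,\tau')$, which is
\emph{wide} if $\tau'>\tau+1$. There are $O(N\sqrt W)$ cells. A wide cell has
$\tau\ge1$. It contains no marked value, and hence at most $\sqrt W$ outer
entries.

\medskip\noindent\emph{Step 2: runs.}
For each $\tau\ge0$ such that $\tau$ or $\tau+1$ is a threshold, compute two
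tables:
\begin{itemize}
\item $F_\tau(p,x)$, the highest last level of a $\tau$-run on a path of type
$(u,p,x)$ whose first level is $0$ (up mode) or $\tau$ (down mode);
\item $R_\tau(p,x)$, the lowest first level of a $\tau$-run on a path of type
$(p,v,x)$ whose last level is $\tau$ (up mode) or $0$ (down mode).
\end{itemize}

\noindent\emph{Step 3: locating the value.}
A \emph{triple for $x$} consists of defined entries
\[
 c_1=K(u,p,x_1),\qquad c_2=\bar K(p,q,x_2),\qquad c_3=K(q,v,x_3)
\]
with $u<p\le q<v$, $x_1+x_2+x_3=x$, and $c_2\le\min\{c_1,c_3\}$. In the up mode,
compute the maximum $\lambda(x)$ of $\min\{c_1,c_3\}$ over the triples for $x$.
We say that $x$ \emph{passes} a threshold $\tau$
\begin{itemize}
\item in the up mode, if $F_\tau(v,x)=\tau$ or $\lambda(x)\ge\tau$;
\item in the down mode, if $\tau=0$ or $F_{\tau-1}(v,x)$ is undefined.
\end{itemize}
If $x$ passes no threshold, or passes $\Gamma+1$, leave $K(u,v,x)$ undefined.
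Otherwise assign $x$ to the cell $[\tau,\tau')$ whose left end is the largest
threshold that $x$ passes.

\medskip\noindent\emph{Step 4: candidates.}
If this cell is not wide, set $K(u,v,x)=\tau$. Otherwise consider the following
candidates, omitting those that refer to an undefined value.
\begin{enumerate}[leftmargin=3em,label=(R\arabic*)]
\item For each arc $e$ from some $p\ge u$ to $v$, let
$f=F_\tau(p,x-w_e)+g_e$. In the up mode, $f$ is a candidate if $f\ge\tau$. In the
down mode, the candidate is $\max\{\tau,\tau-f\}$.
\item For each outer entry $c_1=K(u,p,x_1)\in[\tau,\tau')$, let
$z=R_\tau(p,x-x_1)$. The candidate is $c_1+\tau-z$ in the up mode and $c_1+z$ in
the down mode.
\item For each triple for $x$ with $c_1,c_3\in[\tau,\tau')$ and
$c_2>2\tau-\tau'$, the candidate is $c_1-c_2+c_3$.
\end{enumerate}
Take the largest candidate in the up mode and the smallest in the down mode. If
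it exists and is at most $\Gamma$, store it as $K(u,v,x)$.

The triples in Steps 3 and 4 are not enumerated one by one;
Section~\ref{sec:time} gives the implementation.

\subsection{Exchanging and splitting paths}

Call a path \emph{essential} if it is a subpath of an ascent that has maximum
gain among the ascents of its type. Subpaths of essential paths are essential.
We do not claim that $\hD=D$ everywhere, since equality is needed only at the
types of essential descents.

\begin{lemma}
\label{lem:exchange}
An essential ascent of type $(u,v,x)$ has size $U(u,v,x)$. An essential descent
of type $(u,v,x)$ has size $D(u,v,x)$.
\end{lemma}

\begin{proof}
Let $\pi$ be the ascent or descent, and let $\pi_1\pi\pi_2$ be an ascent of
maximum gain for its type. Both $g(\pi_1)$ and $g(\pi_2)$ are at least
$\loss(\pi)$. This is clear if $\pi$ is an ascent. If $\pi$ is a descent, it
follows from $g(\pi_1\pi)\ge0$ and $g(\pi\pi_2)\ge0$.

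If the claim fails, some path $\pi'$ of the same type as $\pi$ satisfies
$\loss(\pi')\le\loss(\pi)$ and $g(\pi')>g(\pi)$. In the descent case we use
$g(\pi')\ge-\loss(\pi')$ here. Consider a prefix of $\pi_1\pi'\pi_2$. If it ends
in $\pi_1$, its gain is unchanged. If it ends in $\pi'$, its gain is at least
$g(\pi_1)-\loss(\pi')\ge0$. If it ends in $\pi_2$, its gain has increased. The
same argument applies to suffixes. Thus $\pi_1\pi'\pi_2$ is an ascent of larger
gain, a contradiction.
\end{proof}

\begin{lemma}
\label{lem:split}
Let $\pi$ be an ascent or a descent of size $\delta$, and let
$1\le\tau\le\delta$. One of the following holds.
\begin{enumerate}[label=\textup{(\Alph*)}]
\item Let $i$ be the first index with $|h_i|\ge\tau$. The prefix ending at $i$ is
of the same kind as $\pi$, and $\delta-|h_l|<\tau$ for all $l\ge i$.
\item We can write $\pi=\pi_1\pi_2\pi_3$, where $\pi_1$ and $\pi_3$ are of the
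same kind as $\pi$, and $\pi_2$ is of the opposite kind and may be empty. Their
sizes satisfy
\[
 c_1,c_3\in[\tau,\delta],\qquad
 2\tau-\delta\le c_2\le\min\{c_1,c_3\},\qquad
 \delta=c_1-c_2+c_3.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
After negating all gains if necessary, $\pi$ is an ascent. If there are no
indices $i\le j$ with $h_i\ge\tau$ and $h_j\le\delta-\tau$, then (A) holds.

Otherwise choose such a pair with $h_i-h_j$ maximum. Then
$h_i=\max_{l\le j}h_l$ and $h_j=\min_{l\ge i}h_l$, since a violating index would
give a better pair. Cutting $\pi$ at $i$ and $j$ therefore gives an ascent, a
descent, and an ascent, of sizes $c_1=h_i$, $c_2=h_i-h_j$, and
$c_3=\delta-h_j$. The bounds $h_j\ge0$ and $h_i\le\delta$ give
$c_2\le\min\{c_1,c_3\}$, and $c_2=c_1+c_3-\delta\ge2\tau-\delta$.
\end{proof}

When $\delta$ lies in a wide cell $[\tau,\tau')$, so do the sizes of the prefix
in (A) and of the two outer pieces in (B). This is why the short lists of
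Step~1 suffice.

\subsection{Exactness of the tables}

A \emph{witness} for a value $c$ is, in the up mode, an ascent of the relevant
type with gain at least $c$. In the down mode it is a path of that type with
loss at most $c$.

\begin{lemma}
\label{lem:sound}
Every candidate and every defined table entry has a witness. In the up mode,
every threshold passed by $x$ has a witness of type $(u,v,x)$.
\end{lemma}

\begin{proof}
We use induction on $v-u$. For $u=v$, the empty path is a witness.

\smallskip\noindent\emph{Triples.}
Concatenate witnesses for the three entries, and put $c=c_1-c_2+c_3$. Note that
$c\ge\max\{c_1,c_3\}$. In the up mode, all prefix gains are at least
$\min\{0,c_1-c_2\}=0$, the same holds for suffixes, and the total gain is at
least $c$. In the down mode, prefixes ending in the three parts have gains at
least $-c_1$, $-c_1$, and $-c$, respectively, and suffixes are symmetric. In
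both modes we obtain a witness for $c$. This covers (R3).

\smallskip\noindent\emph{Thresholds.}
By \eqref{eq:run}, a path with a $\tau$-run from level $0$ to level $\tau$ is an
ascent of gain at least $\tau$. Together with the preceding paragraph, this
proves the claim about passed thresholds. It also covers the non-wide cells in
the up mode. In the down mode, an $x$ assigned to $[\tau,\tau+1)$ does not pass
$\tau+1$. Some path of type $(u,v,x)$ then has a $\tau$-run, and so has loss at
most $\tau$.

\smallskip\noindent\emph{Rule (R1).}
Append $e$ to a path attaining $F_\tau(p,x-w_e)$. By \eqref{eq:run}, every
nonempty suffix has gain at least $f-\tau$. In the up mode, proper prefixes have
nonnegative gain and the total gain is at least $f\ge\tau$. In the down mode,
proper prefixes have gain at least $-\tau$, so the loss is at most
$\max\{\tau,\tau-f\}$.

\smallskip\noindent\emph{Rule (R2).}
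Follow a witness for $c_1\ge\tau$ by a path $\pi'$ attaining $z$. All prefixes of
$\pi'$ have gain at least $-z\ge-\tau$. In the up mode, its suffixes have
nonnegative gain and $g(\pi')\ge\tau-z$. The concatenation is thus an ascent of
gain at least $c_1+\tau-z$. In the down mode, the suffixes of $\pi'$ have gain
at least $-\tau\ge-c_1$, so the concatenation has loss at most $c_1+z$.
\end{proof}

\begin{lemma}
\label{lem:complete}
Let $\pi$ have type $(u,v,x)$ and size $\delta$, and be an essential ascent (up
mode) or an essential descent (down mode). Then $K(u,v,x)=\delta$.
\end{lemma}

\begin{proof}
We use induction on $v-u$, the case $u=v$ being trivial. Whenever case (B) of
Lemma~\ref{lem:split} occurs, $\pi_1$ and $\pi_3$ are nonempty. The induction
hypothesis then applies to all three pieces, so their sizes form a triple for
$x$.

We first show that $x$ is assigned to the cell containing $\delta$. In the up
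mode, $x$ passes no threshold above $\delta$, by Lemmas~\ref{lem:exchange}
and~\ref{lem:sound}. If $\delta=0$, all gains on $\pi$ vanish and $x$ passes $0$.
For a threshold $\tau\in[1,\delta]$, apply Lemma~\ref{lem:split}. In case (B),
$\lambda(x)\ge\tau$. In case (A), the levels
\[
 z_l=h_l\quad(l<i),\qquad z_l=\tau-\delta+h_l\quad(l\ge i)
\]
form a $\tau$-run from $0$ to $\tau$. In either case $x$ passes $\tau$.

In the down mode, let $\tau\ge1$ be a threshold. If $\delta\le\tau-1$, the levels
$\tau-1+h_l$ show that $F_{\tau-1}(v,x)$ is defined. Conversely, if it is
defined, then $\delta=D(u,v,x)\le\tau-1$ by Lemma~\ref{lem:exchange} and
\eqref{eq:run}. Hence $x$ passes exactly the thresholds $\tau\le\delta$.

Let $[\tau,\tau')$ be the cell containing $\delta$. If it is not wide, we are
done. Otherwise, Lemmas~\ref{lem:exchange} and~\ref{lem:sound} show that no
candidate is better than $\delta$. It remains to find one that is at least as
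good. Apply Lemma~\ref{lem:split} with this $\tau$, and let $k$ be the number of
arcs of $\pi$.

\smallskip\noindent\emph{Case 1: (A) holds with $i=k$.}
Let $e$ be the last arc. On the rest of $\pi$, use the levels $h_l$ in the up
mode and $\tau+h_l$ in the down mode. These are $\tau$-runs because
$|h_l|<\tau$ for $l<k$. They show that in (R1) we have $f\ge\delta\ge\tau$ in the
up mode, and $\max\{\tau,\tau-f\}\le\delta$ in the down mode.

\smallskip\noindent\emph{Case 2: (A) holds with $i<k$.}
The prefix ending at $i$ is nonempty and essential. By induction, its size
$c_1\in[\tau,\delta]$ is an outer entry in the cell. On the rest of $\pi$, use
the levels $\tau-\delta+h_l$ in the up mode and $\delta+h_l$ in the down mode.
They show that in (R2) we have $z\le\tau-\delta+c_1$ and $z\le\delta-c_1$,
respectively. The candidate is thus at least $\delta$ in the up mode and at most
$\delta$ in the down mode.

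\smallskip\noindent\emph{Case 3: (B) holds.}
The resulting triple has $c_1,c_3\in[\tau,\tau')$ and
$c_2\ge2\tau-\delta>2\tau-\tau'$. Rule (R3) gives the candidate $\delta$.
\end{proof}

\begin{theorem}[Exactness]
\label{thm:exact}
The algorithm computes $\hU=U$.
\end{theorem}

\begin{proof}
If $U(u,v,x)$ is defined, an ascent attaining it is essential, and
Lemma~\ref{lem:complete} applies. Otherwise $\hU(u,v,x)$ is undefined by
Lemma~\ref{lem:sound}.
\end{proof}

\subsection{Running time}
\label{sec:time}

The next lemma is a variant of the standard algorithm for
$(\max,\min)$-convolution~\cite{Kosaraju}.

\begin{lemma}
\label{lem:conv}
Let $f$ and $f'$ be partial integer functions on $\{0,\dots,W\}$, and let
$\diamond$ be $\le$ or $\ge$. The values
\[
 (f\circ_\diamond f')(x)=\max\{f(y): f(y)\diamond f'(x-y)\},
 \qquad 0\le x\le W,
\]
and maximizing indices can be computed in $\tO(W^{3/2})$ time.
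\end{lemma}

\begin{proof}
Sort the entries of both functions in one nondecreasing list. Break ties so
that $f(y)\diamond f'(y')$ holds exactly when the $f'$-entry lies on a fixed
side of the $f$-entry. Cut the list into $O(\sqrt W)$ blocks of length
$O(\sqrt W)$. Examine all $O(W^{3/2})$ pairs within a block directly.

For each block, take the indices of its $f$-entries and the indices of the
$f'$-entries in all blocks on the required side. Compute the sumset of these two
sets by fast polynomial multiplication, in $\tO(W)$ time. For a given $x$, a
best pair across blocks has its $f$-entry in the last block whose sumset
contains $x$. Scanning that block takes $O(\sqrt W)$ time.
\end{proof}

\begin{theorem}[Running time]
\label{thm:time}
The table $U$, together with an ascent attaining each defined entry, can be
computed in $\tO(N^4W^{3/2})$ time. The hidden factor is polylogarithmic in
$N$, $W$, and $\Gamma$.
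\end{theorem}

\begin{proof}
It suffices to handle one pair $(u,v)$ and one mode in $\tO(N^2W^{3/2})$ time.
Step~1 sorts $O(NW)$ numbers.

In Step~2, an arc $e$ maps a level $z$ forward to $\min\{\tau,z+g_e\}$, provided
$z+g_e\ge0$. It maps a required level $z$ backward to $\max\{0,z-g_e\}$, provided
$z-g_e\le\tau$. Both maps are monotone, so one best level for each vertex and
weight is enough. This takes $O(NW)$ time for each of $O(N\sqrt W)$ capacities.

For Step~3, fix $p\le q$ and put $f_1=\hU(u,p,\cdot)$, $f_2=\hD(p,q,\cdot)$, and
$f_3=\hU(q,v,\cdot)$. The pointwise maximum $\mu$ of $f_1\circ_\le f_3$ and
$f_3\circ_\le f_1$ satisfies
\[
 \mu(y)=\max_{x_1+x_3=y}\min\{f_1(x_1),f_3(x_3)\}.
\]
Hence $\lambda$ is the pointwise maximum of $\mu\circ_\ge f_2$ over the
$O(N^2)$ choices of $(p,q)$, and Lemma~\ref{lem:conv} applies. Testing all
thresholds for all $x$ takes $O(NW^{3/2})$ further time.

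In Step~4, rules (R1) and (R2) have $O(N+\sqrt W)$ candidates for each $x$. For
(R3), sort the $O(N^2W)$ \emph{middle entries} $\bar K(p,q,x_2)$ by value. For
each wide cell $[\tau,\tau')$, list all pairs of entries
\[
 c_1=K(u,p,x_1)\in[\tau,\tau'),
 \qquad
 c_2=\bar K(p,q,x_2)\in(2\tau-\tau',\tau')
\]
with $c_2\le c_1$. Group them by $(q,x_1+x_2)$, sort each group by $c_2$, and
record the best value of $c_1-c_2$ in each initial segment of the group. Given
$x$ assigned to this cell and an outer entry $c_3=K(q,v,x_3)$ in it, one binary
search in the group $(q,x-x_3)$ finds the best pair with $c_2\le c_3$. Over all
cells there are $O(W^{3/2})$ such searches.

It remains to count the listed pairs. A middle entry $c_2$ occurs in at most
$\sqrt W$ pairs for each wide cell with $2\tau-\tau'<c_2<\tau'$. At most one such
cell contains $c_2$. Each of the others satisfies
\[
 \tau-c_2\ge1
 \qquad\text{and}\qquad
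 \tau'-c_2>2(\tau-c_2).
\]
Since the cells are disjoint, the distance from $c_2$ at least doubles from one
of these cells to the next. There are thus $O(\log(\Gamma+1))$ of them, and
$\tO(N^2W^{3/2})$ pairs in total.

The proof of Lemma~\ref{lem:sound} is constructive. With predecessor pointers
in Step~2, a witness for each stored entry can be written out in $O(N)$ time.
\end{proof}

\subsection{Optimal schedules}

\begin{theorem}[Subquadratic optimization]
\label{thm:main}
The problem $F2\mid\mathrm{nr\mbox{-}a}(M_2)\mid C_{\max}$ can be solved in
$\tO(n^4B^{3/2})$ time.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:network}, $\OPT\le T$ exactly when $G_T$ has a source--sink
ascent of weight $B$. Apply Theorem~\ref{thm:time} with $N=O(n+\log B)$, $W=B$,
and $\Gamma=7P$, and use binary search on $T\in[t,t+P]$. The ascent found for
$T=\OPT$ specifies an optimal partition.
\end{proof}

\begin{corollary}
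\label{cor:variants}
The resumable problem with one interval on $M_2$ can be solved in
$\tO(n^4B^{3/2})$ time. With one interval on $M_1$ instead, the resumable and
non-resumable problems can be solved in $\tO(n^4A^{3/2})$ time.
\end{corollary}

\begin{proof}
Consider the resumable model on $M_2$. Again we may assume $\CJ(\J)>s$ and
search over $T\in[t,t+P]$. In a given permutation, let $\alpha_j$ be the
$a$-load of the first $j$ jobs and $\beta_j$ the $b$-load from position $j$ on.
The makespan is at most $T$ exactly when, for every $j$, machine $M_2$ has
$\beta_j$ available time units between $\alpha_j$ and $T$. This means
\[
 \beta_j+\min\bigl\{\alpha_j+t-s,\ \max\{\alpha_j,t\}\bigr\}\le T.
\]
The first term attains the minimum when $\alpha_j\le s$, and the second does
otherwise. So the condition holds exactly when the permutation splits into an
initial block $X$ on which the first term suffices and a final block $Y$ on
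which the second does. Johnson's order is best within each block. The
conditions therefore become \eqref{eq:load}, \eqref{eq:suffix}, and
$\CJ(X)+b(Y)+t-s\le T$ if $X\ne\varnothing$. The last one says that
$d(X_{<i})\ge\ell_i-(T-t)$ for all $i\in X$. Give the selector arcs gain zero and
replace $\ell_i$ by $\max\{-P,\ell_i-(T-t)\}$. The proofs of
Lemma~\ref{lem:network} and Theorem~\ref{thm:main} then apply.

Now let the interval be on $M_1$. If $A\le s$, Johnson's schedule is optimal.
Otherwise $t<\OPT\le t+P$. Reversing time in $[0,T]$ maps the schedules that
finish by $T$ to those that finish by $T$ for the jobs $(b_i,a_i)$ with the
interval $[T-t,T-s]$ on $M_2$, and conversely. This holds in both models, so
binary search on $T$ completes the proof.
\end{proof}

\section{A quadratic counting algorithm}
\label{sec:count}

The tables of Section~\ref{sec:opt} keep one path of each type and cannot be
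used for counting. Instead we count the paths confined to a strip of heights
$[0,c]$, and pass from $c$ to $c+1$ by a linear recurrence of the kind used for
Toeplitz systems~\cite{AG}.

At most $2^N$ paths join two vertices, so we may compute in the ring
\[
 \mathcal R=(\mathbb Z/2^{N+1}\mathbb Z)[\xi]/(\xi^{W+1}).
\]
Let $M$ be the matrix whose $(u,v)$-entry is $\sum\xi^{w_e}y^{g_e}$, summed over
the arcs from $u$ to $v$. For $c\ge0$, define matrices $L_c$ and $H_c$ over
$\mathcal R[y]$ by
\[
 L_c(u,v)=\sum_{\substack{\pi:\,u\to v\\ \text{all }h_l\in[0,c]}}
   \xi^{w(\pi)}y^{g(\pi)},
 \qquad
 H_c(u,v)=\sum_{\substack{\pi:\,u\to v\\ \text{all }c+h_l\in[0,c]}}
   \xi^{w(\pi)}y^{c+g(\pi)}.
\]
They enumerate the paths in the strip that start on its lower and upper
boundary, respectively, and $y$ marks the final height. Writing $[y^j]$ for
coefficient extraction, the ascents of size $c$ are enumerated by $[y^c]L_c$.
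Also $L_0=H_0=\sum_{j<N}([y^0]M)^j$. Put
\[
 E_c^+=[y^{c+1}](L_cM),
 \qquad
 E_c^-=[y^{-1}](H_cM),
 \qquad
 V_c=\begin{pmatrix}L_c&L_cM\\H_c&H_cM\end{pmatrix}.
\]

\begin{lemma}
\label{lem:strip}
We have $V_{c+1}=\Phi_cV_c$, where
\[
 \Phi_c=\left(\sum_{j=0}^{N-1}
 \begin{pmatrix}0&E_c^+\\E_c^-&0\end{pmatrix}^{\!j}\right)
 \begin{pmatrix}I&0\\0&yI\end{pmatrix}
\]
has degree at most one in $y$.
\end{lemma}

\begin{proof}
Consider a path in the strip $[0,c+1]$ that starts on one boundary. Cut it at
its first visit to the other boundary, if there is one. This gives
\[
 L_{c+1}=L_c+E_c^+H_{c+1},
 \qquad
 H_{c+1}=yH_c+E_c^-L_{c+1}.
\]
The matrices $E_c^\pm$ are strictly upper triangular, so the $N$-th power of the
off-diagonal block matrix vanishes. Solving the two equations by a finite
geometric series gives the first block column of the claim. Multiplying on the
right by $M$ gives the second.
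\end{proof}

\begin{theorem}[Counting]
\label{thm:count}
The optimal partitions of an instance of
$F2\mid\mathrm{nr\mbox{-}a}(M_2)\mid C_{\max}$ can be counted in
$\tO(n^4BP)$ time.
\end{theorem}

\begin{proof}
The \emph{$k$-window} of $V_c$ consists of the coefficients $[y^j]V_c$ with
$|j|\le k$ or $|j-c|\le k$. We describe a procedure that receives this window,
with $k$ a power of two. It returns $\Phi_{c+k-1}\cdots\Phi_c$ and reports
$[y^{c'}]L_{c'}$ for $c\le c'<c+k$.

The $1$-window contains $E_c^+$, $E_c^-$, and $[y^c]L_c$, which settles $k=1$.
Given a $2k$-window, first call the procedure with $(c,k)$. It returns a matrix
$\Pi$ of degree at most $k$ with $V_{c+k}=\Pi V_c$. The $k$-window of $V_{c+k}$
has exponents in $[-k,k]\cup[c,c+2k]$. It therefore depends only on the
coefficients of $V_c$ with exponents in $[-2k,k]\cup[c-k,c+2k]$, all of which are
given. Compute this window, call the procedure with $(c+k,k)$, and multiply the
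two returned matrices.

Apart from recursion, a call with parameter $k$ performs $O(\log N)$ products of
matrices of order at most $2N$; the geometric series is evaluated by repeated
squaring. Each entry is a polynomial in $\xi$ and $y$ with $O(kW)$ coefficients
of $O(N)$ bits. With Kronecker substitution and fast integer multiplication,
one matrix product costs $\tO(N^4kW)$ time. Start from $V_0$, with $k$ the least
power of two above $\Gamma$. The total time, including the computation of $V_0$,
is $\tO(N^4W\Gamma)$. The number of ascents of type $(u,v,W)$ is
\[
 \sum_{c=0}^{\Gamma}[\xi^Wy^c]L_c(u,v).
\]
Finally, compute $\OPT$ by Theorem~\ref{thm:main}, and apply this procedure to
$G_{\OPT}$ with $W=B$ and $\Gamma=7P$. By Lemma~\ref{lem:network}, the
source--sink count is the number of optimal partitions.
\end{proof}

\section{No subquadratic counting unless SETH fails}
\label{sec:lower}

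SETH asserts that for every $\eta>0$ there is a $k$ such that $k$-SAT on $m$
variables cannot be solved in time $O(2^{(1-\eta)m})$. In \textsc{Subset Sum},
we are given positive integers $z_1,\dots,z_m\le Z$ and must decide whether some
of them sum to $Z$. We use the following result.

\begin{theorem}[Abboud, Bringmann, Hermelin, and Shabtay~\cite{ABHS}]
\label{thm:abhs}
Assuming SETH, for every $\varepsilon>0$ there is a $\gamma>0$ such that
\textnormal{\textsc{Subset Sum}} cannot be solved in time
$O(Z^{1-\varepsilon}2^{\gamma m})$. In particular, it cannot be solved in time
$m^{O(1)}Z^{1-\varepsilon}$.
\end{theorem}

\subsection{Items and anchors}

The construction follows the two-anchor idea of~\cite[Section~5]{LYLH}. Let
$\mathcal I$ be a set of item jobs with
$\max_{i\in\mathcal I}a_i\le\min_{i\in\mathcal I}b_i$, and let
$0\le\alpha<\beta$ be integers. Define
\[
 \nu(\alpha,\beta)
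 =\bigl|\{S\subseteq\mathcal I: a(S)\le\alpha,\ b(S)=\beta\}\bigr|.
\]
Put $Q=b(\mathcal I)+1$, $s=1+2Q+\beta$, and $t=s+1$. Add the anchors
$J_r=(1,Q)$ and $J_q=(Q+\beta-\alpha,Q)$, and one further job $J_0=(1,t)$. The
resulting instance has $A\le t$ and $P=O(Q+\beta)$.

\begin{lemma}
\label{lem:anchors}
We have $\OPT=t+B-2Q-\beta$ if and only if $\nu(\alpha,\beta)>0$. In that case
there are exactly $\nu(\alpha,\beta)$ optimal partitions.
\end{lemma}

\begin{proof}
Every feasible partition has $J_0\in Y$. Since
$a(X)+\CJ(Y)\le A+b(Y)\le t+b(Y)$, its makespan is $t+B-b(X)$. Machine $M_2$
cannot start before time $1$, so $b(X)\le s-1=2Q+\beta$. Because
$b(\mathcal I)<Q$, equality holds exactly when $X$ consists of both anchors and
an item set $S$ with $b(S)=\beta$.

Such a set $X$ has a Johnson order with $J_r$ first and $J_q$ last. Passing from
a job $i$ to the next job $j$ changes $\Psi(X)$ by $a_j-b_i$, which is nonpositive
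when $j$ is an item. The maximum is therefore attained at an anchor:
\[
 \CJ(X)=\max\{1+2Q+b(S),\ 1+2Q+\beta-\alpha+a(S)\}.
\]
Given $b(S)=\beta$, this is at most $s$ exactly when $a(S)\le\alpha$.
\end{proof}

\subsection{The two lower bounds}

\begin{theorem}[SETH lower bounds]
\label{thm:lower}
Assume SETH and let $\varepsilon>0$. For
$F2\mid\mathrm{nr\mbox{-}a}(M_2)\mid C_{\max}$ with $t-s=1$,
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\OPT$ cannot be computed in time $n^{O(1)}P^{1-\varepsilon}$;
\item the optimal partitions cannot be counted in time
$n^{O(1)}P^{2-\varepsilon}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $\varepsilon<1$. Take an instance of \textsc{Subset Sum}.

For (a), use the items $(1,(m+1)z_i)$ with $\alpha=m$ and $\beta=(m+1)Z$. Then
$\nu(\alpha,\beta)>0$ exactly for YES instances, $n=m+3$, and $P=O(m^2Z)$. The
claim follows from Lemma~\ref{lem:anchors} and Theorem~\ref{thm:abhs}.

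For (b), let $\kappa=\lceil\sqrt{Z+1}\,\rceil$ and $\Lambda=(m+1)\kappa$. Write
$z_i=\kappa p_i+q_i$ with $0\le p_i,q_i<\kappa$, and use the items
\[
 (a_i,b_i)=(1+p_i,\ \Lambda+q_i).
\]
Since $\sum_{i\in S}q_i<m\kappa<\Lambda$, the load $b(S)$ determines both $|S|$
and $\sum_{i\in S}q_i$. Hence $\sum_{i\in S}z_i=Z$ holds exactly when
$(a(S),b(S))$ is one of the pairs
\[
 (\alpha,\beta)=\Bigl(k+\frac{Z-q}{\kappa},\ k\Lambda+q\Bigr),
\]
where $1\le k\le m$, $0\le q<m\kappa$, $q\le Z$, and $q\equiv Z\pmod\kappa$.
There are at most $m^2$ such pairs, and each satisfies
$1\le\alpha\le k\kappa<\beta$. The instance is therefore a YES instance if and
only if $\nu(\alpha,\beta)>\nu(\alpha-1,\beta)$ for one of them.

Each of these values of $\nu$ is computed as follows. The usual knapsack
recurrence finds $\min\{a(S):b(S)=\beta\}$ in $O(m\beta)=O(m^3\sqrt Z)$ time, and
so decides whether the value is zero. If it is positive, then by
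Lemma~\ref{lem:anchors} it is the number of optimal partitions of an instance
with $n=m+3$ and $P=O(m^2\sqrt Z)$. A counting algorithm with running time
$n^{O(1)}P^{2-\varepsilon}$ would thus solve \textsc{Subset Sum} in time
$m^{O(1)}Z^{1-\varepsilon/2}$, contrary to Theorem~\ref{thm:abhs}.
\end{proof}

\section{Discussion}
\label{sec:disc}

Lemma~\ref{lem:constraints} explains why two tight loads do not force quadratic
time. Once $b(Y)$ is fixed, every constraint is a lower bound on a prefix or a
suffix of the same sum $d(X)$. A larger gain is thus always preferable, which
permits the exchange in Lemma~\ref{lem:exchange} and leaves one value for each
type. Counting removes this advantage, because the difference of two counts
turns an inequality into a second equation.

We have not determined the exponent for optimization. Going below $3/2$ with
this method would require improving both the convolution in
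Lemma~\ref{lem:conv} and the balance between the number of cells and their
sizes. We have no lower bound with an exponent above $1$.

The factor $n^4$ comes from storing tables for all pairs of vertices and trying
all pairs of cut points. Up to logarithmic factors, the bound of
Theorem~\ref{thm:main} is better than that of Remark~\ref{rem:simple} only when
$A\sqrt B$ exceeds $n^3$. It would be useful to reduce this factor, and to extend
the method to the semi-resumable model or to several intervals.

\section{Conclusion}
\label{sec:concl}

The problem $F2\mid\mathrm{nr\mbox{-}a}(M_2)\mid C_{\max}$ can be solved in
$\tO(n^4B^{3/2})$ time by a reduction to ascending paths of prescribed weight.
Its optimal partitions can be counted in $\tO(n^4BP)$ time, and under SETH the
exponent $2$ of the processing times is best possible for counting. The two
load constraints that exclude an FPTAS therefore force essentially quadratic
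time for counting, assuming SETH, while optimization is subquadratic.

\end{document}
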